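\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\vf}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Full illumination: \\ the wave-equation Hessian of a non-trapping medium \\ is Fredholm in 2D, but need not be in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether good illumination is enough to make the wave-equation Hessian invertible when rays may cross in arbitrary ways. The background is smooth, isotropic, non-trapping and constant outside a compact set. Sources and receivers lie on a surrounding sphere, and direct arrivals are muted. The answer depends on the dimension. In the plane, if every dip is recorded at normal incidence, the Hessian is equivalent to an elliptic operator of order one up to a finite-dimensional subspace. Neither traveltime injectivity nor genericity is needed. In each dimension $n \geq 3$ we construct a non-trapping medium where the corresponding estimate fails for every mute, however complete the aperture. No preconditioner of the natural order $1-n$ then gives a bounded condition number. The degeneration that we exhibit is logarithmic in the bandwidth. The medium has two points such that every ray through one passes through the other. In a variant of it, the geodesic X-ray transform annihilates the difference of two point masses.
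\end{abstract}

\section{Introduction}

\subsection{Problem setup: linearized reflection data}\label{sec:setup}

Least-squares migration, like each Gauss-Newton step of waveform inversion, requires solving a linear system with the Hessian, or normal operator, of the linearized wave equation. Demanet, L\'etourneau, Boumal, Calandra, Chiu and Snelson \cite{probing} precondition this system by fitting a pseudodifferential operator to the inverse Hessian. They take the medium to be generic, and they relate small singular values to gaps in illumination: limited aperture, limited bandwidth and shadow zones. They conjecture that away from these gaps the inverse behaves like an operator of the opposite order. They work in the plane and expect the same picture in space. We examine what remains of this picture when genericity is dropped.

\bigskip

A \emph{medium} is a smooth positive function $m$ on $\reals^n$, the squared slowness, equal to $1$ outside a compact subset of an open ball $X$. Its \emph{rays} are the geodesics of $m\,dx^2$. Up to parametrization they are the solutions of
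\begin{equation}\label{eq:ray}
\ddot x = \tfrac12 \nabla m(x), \qquad |\dot x|^2 = m(x).
\end{equation}
The medium is \emph{non-trapping} if every ray leaves $X$ in both directions. Sources $s$ and receivers $r$ range over $\Sigma = \pd X$. If $G$ is the forward Green's function of $m\,\pd_t^2 - \Delta$, a perturbation $v$ of $m$ produces the linearized data
\[
Fv(r,s,t) = -\pd_t^2 \iint G(r,x,t-t')\, v(x)\, G(x,s,t') \, dx\, dt'
\]
on $Y = \Sigma \times \Sigma \times \reals$.

\bigskip

The kinematics of $F$ are described by \emph{events} $z = (x,a,b,\omega)$, where $x \in X$, $a$ and $b$ are unit vectors, and $\omega \neq 0$ is a frequency. A ray from a source $s$ arrives at $x$ with direction $a$, a second ray leaves $x$ with direction $b$ and reaches a receiver $r$, and the total traveltime is $t$. The event couples the model covector
\[
\pi_X(z) = \big(x, \; \omega \sqrt{m(x)}\,(b-a)\big)
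\]
to the data covector $\pi_Y(z) \in T^*_{(r,s,t)}Y$ that records $\omega$ and the tangential slownesses at $r$ and $s$. The data covector determines both rays. The event is \emph{direct} if $b=a$, and is at \emph{normal incidence} if $b=-a$.

\bigskip

Models are supported in a compact set $K \subset X$, and $H^\sigma_K$ is the corresponding Sobolev space. As usual, direct arrivals are removed. A \emph{mute} is a classical pseudodifferential operator $Q$ of order $0$ on $Y$, with compactly supported kernel, whose microsupport avoids the data covectors of direct events over $K$. It also accounts for the aperture and the time window. The Hessian is $H = (QF)^*QF$.

\subsection{Invertibility of the Hessian}

Write $\sigma' = \sigma - (n-1)/2$. The operator $QF$ is bounded from $H^\sigma_K$ to $H^{\sigma'}$. The question is whether the reverse estimate holds:
\begin{equation}\label{eq:E}
\| v \|_{H^\sigma} \leq C\, \| QFv \|_{H^{\sigma'}} + C\, \| v \|_{H^{\sigma-1}}, \qquad v \in H^\sigma_K.
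\end{equation}
For $\sigma = (n-1)/2$ this says that $H$ is Fredholm from $H^\sigma_K$ to its dual. It is the least that is needed for a preconditioner of order $1-n$ to perform independently of the mesh. Other values of $\sigma$ correspond to source wavelets with a power-law spectrum.

\bigskip

In a non-trapping medium with full aperture there are no shadows: every dip at every point is seen from every angle that survives the mute. We prove the following.
\begin{itemize}
\item For $n=2$, estimate (\ref{eq:E}) holds in \emph{every} non-trapping medium and for every $\sigma$, provided each covector over $K$ is recorded at normal incidence. With a smaller aperture it holds for models microlocalized on the covectors that are so recorded (Theorem \ref{thm:2d}).
\item For each $n \geq 3$ and each $\sigma$, there is a non-trapping medium in which (\ref{eq:E}) fails for \emph{every} mute, as soon as $K$ contains two particular points in its interior (Theorem \ref{thm:3d}). This is the main result.
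\item For each $n \geq 3$, there is a non-trapping medium whose geodesic X-ray transform annihilates a nonzero measure (Theorem \ref{thm:xray}).
\end{itemize}

\subsection{Ill-conditioning without shadows}

Suppose that a cone of rays from a point $A$ is focused exactly on a point $B$. A reflection at $A$, with both directions in that cone, then produces the same arrival as a reflection at $B$: one leg gains the traveltime that the other loses. If every ray through either point passes through the other, scatterers of opposite signs at $A$ and $B$ have a chance to cancel at all angles.

\bigskip

Two difficulties must be overcome. The first is to focus so many rays without trapping any. We send rays from $A$ to $B$ through a lens, and from $B$ back to $A$ through a second lens and a thin guide. A weak prism prevents rays from going around this circuit repeatedly. Rays can also leak from the guide along its tangents, and must then be kept from entering it again. For a generic guide this follows from a dimension count when $n \geq 3$.

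\bigskip

The second difficulty is to match the amplitudes. Focusing changes the opening angle, hence the wave number probed at a given frequency. The scatterers are therefore chosen almost invariant under dilations. The lenses are designed so that the amplitudes telescope along each ray.

\subsection{Previous work}

In 1985, Beylkin \cite{Beylkin} identified the Hessian as a pseudodifferential operator for media without caustics. Rakesh \cite{Rakesh}, Nolan and Symes \cite{NolanSymes}, and ten Kroode, Smit and Verdel \cite{tenKroode} extended the analysis to multipathing. The Hessian remains pseudodifferential under the traveltime injectivity condition, which asks that a data covector come from only one event. In 2000, Stolk \cite{Stolk} showed that without this condition the nonlocal part of $H$ can be as strong as the pseudodifferential part, and he obtained invertibility for generic media. Probing methods \cite{probing, ChiuDemanet, Hu} start from the pseudodifferential description.

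\bigskip

The closest recent work is \cite{farfield}, on multifrequency far-field data in three dimensions. Under non-trapping alone, it uses a frequency gap for returning rays to obtain an estimate with a Lipschitz data term in a negative Sobolev norm. It removes the loss of derivatives under additional assumptions of convexity type. Theorem \ref{thm:3d} shows that, for muted reflection data, non-trapping alone does not give the estimate of exact order at any Sobolev index fixed in advance.

\bigskip

Theorem \ref{thm:2d} is the easy half of the dichotomy. It controls returning rays with a convex function, an idea also found in \cite{farfield}. In the plane such a function is supplied by a theorem of Betel\'u, Gulliver and Littman \cite{BGL}.

\bigskip

For the X-ray transform, Monard, Stefanov and Uhlmann \cite{MSU} showed in 2015 that singularities at conjugate points can cancel microlocally. In 2016, Uhlmann and Vasy \cite{UV} proved injectivity for $n \geq 3$ under a convex foliation condition. Designing a lens from the rays that it should produce goes back at least to Luneburg \cite{Luneburg}.

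\section{Construction of the medium}\label{sec:medium}

We call the line $\reals e_1$ the \emph{axis}. A unit vector is written $(\cos\vf, \theta \sin\vf)$, with \emph{polar angle} $\vf \in [0,\pi]$ and \emph{azimuth} $\theta \in S^{n-2}$. The direction of a ray always means its direction of travel.

\begin{proposition}\label{prop:medium}
Let $n \geq 3$, $0 < \vf_- < \pi/2 < \vf_+ < \pi$ and $0 < \vf_0 < \pi - \vf_+$. Let
\[
\Phi_1 : [0,\vf_+] \to [0, \pi - \vf_+), \qquad \Phi_2 : [\vf_-,\vf_+] \to (0,\vf_0)
\]
be smooth with positive derivatives. Assume that $\Phi_1(\vf) = \vf$ near $0$ and that $\Phi_1(\vf_0) < \vf_-$. Then there exist a non-trapping medium, constant near each of two points $A \neq B$, times $T_1, T_2$, and $U_1,U_2 \in O(n-1)$, such that:
\begin{enumerate}
\item[(L1)] the ray leaving $A$ with direction $(\vf,\theta)$, $\vf \leq \vf_+$, is at $B$ after time $T_1$ with direction $(\Phi_1(\vf), U_1\theta)$;
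\item[(L2)] the ray leaving $B$ with direction $(\vf,\theta)$, $\vf_- \leq \vf \leq \vf_+$, is at $A$ after time $T_2$ with direction $(\Phi_2(\vf), U_2\theta)$.
\end{enumerate}
\end{proposition}

We call these two families of rays the \emph{links}. The rest of the section proves the proposition. Two facts are used repeatedly. First, if $m = f(\tau) |\nabla \tau|^2$ with $f>0$, then $\int \sqrt{f}\,d\tau$ solves the eikonal equation. The gradient lines of $\tau$ are then rays, and its level sets are wavefronts. Second, (\ref{eq:ray}) gives, for any point $O$,
\begin{equation}\label{eq:virial}
\big( |x-O|^2 \big)^{\cdot\cdot} = 2m + (x-O)\cdot \nabla m .
\end{equation}

\subsection{Lenses}\label{sec:lenses}

\begin{lemma}\label{lem:lens}
Use polar coordinates $(r,a)$ about a point $O$ of the axis. Let $W = \{ r = R(a) \}$ be a smooth hypersurface of revolution, and let $0<r_0 < \min R$. Let $\Theta : S^{n-1} \to W$ be a diffeomorphism that commutes with $O(n-1)$, preserves azimuths, and sends $e_1$ to $O + R(e_1)e_1$. Then there is a medium, constant for $r \leq r_0$, equal to $1$ on and outside $W$, and with $\pd_r m \geq 0$, in which the ray leaving $O$ in direction $a$ meets $W$ orthogonally at $\Theta(a)$, at a time independent of $a$.
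\end{lemma}

\begin{proof}
Fix $r_0 < r_1 < r_2 < \min R$. The signed distance $d_W$ to $W$, negative inside, is smooth and obeys $\pd_r d_W > 0$ in a thin inner collar of $W$ contained in $\{r > r_2\}$. Let $\beta$ be a nondecreasing function of $r/R(a)$ that goes from $0$ to $1$ strictly inside this collar. For a large constant $\tau_0$, the function
\[
\tau = (1-\beta)\, r + \beta\, (d_W + \tau_0)
\]
obeys $\pd_r \tau > 0$. Its gradient flow maps the sphere $r=r_2$ diffeomorphically onto $W$, preserving azimuths. To obtain $\Theta$ it remains to realize a prescribed change $\vf \mapsto \Theta_0(\vf)$ of polar angle across the shell $r_1 \leq r \leq r_2$.

\bigskip

Work in a plane through the axis, where $\Theta_0$ is an increasing diffeomorphism of the circle, odd about $0$ and $\pi$. Let $\beta_0(r)$ go from $0$ to $1$ strictly inside the shell. The curves $\vf = (1-\beta_0(r))\,\alpha + \beta_0(r)\, \Theta_0(\alpha)$, indexed by $\alpha$, are the integral curves of a field $\pd_r + k(r,\vf) \pd_\vf$. Here $k$ is odd about $0$ and $\pi$, and vanishes near $r_1$ and $r_2$. The orthogonal curves solve $dr/d\vf = -r^2 k$. They stay in the shell and are even about $0$ and $\pi$, hence closed. On each of them, redefine $\tau$ as the value of $r$ at $\vf = 0$. By evenness this gives a smooth function of revolution in $\reals^n \setminus \{O\}$. It equals $r$ near the ends of the shell, obeys $\pd_r \tau > 0$, and has the required gradient lines.

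\bigskip

Put $m = f(\tau)|\nabla\tau|^2$ inside $W$. On the support of $|\nabla \tau| - 1$ the values of $\tau$ lie in a compact subinterval of $(r_0, \tau_0)$. Take $f$ positive and nondecreasing, constant up to $r_0$, equal to $1$ near $\tau_0$, and with $f'/f$ large on that subinterval. Then $\pd_r m \geq 0$.
\end{proof}

We also need a weak \emph{collimator}. Let $\beta(x_1)$ go smoothly from $0$ to $1$ on $[-1,1]$. Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,3]$ and supported in $[0,4)$. For large $\Lambda$ put
\[
\tau = \beta\, x_1 + (1-\beta) \big( |x + \Lambda e_1| - \Lambda \big), \qquad m = 1 + \zeta(|x|)\big( |\nabla \tau|^2 - 1 \big).
\]
Then $\| m - 1\|_{C^1} = O(1/\Lambda)$. Fix $\Lambda > 4$ so large that every ray crosses the ball $|x| \leq 4$ in bounded time and turns by less than $\pi/8$. Enlarging $\Lambda$ if needed, the rays from the focus $-\Lambda e_1$ with polar angle at most $\vartheta = 1/\Lambda$ are gradient lines of $\tau$. They emerge parallel to the axis, at distance less than $2$ from it.

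\subsection{Two lenses and a prism}\label{sec:device}

\emph{First lens.} Let $B=0$ and $\psi_1 = \Phi_1(\vf_+)$, and pick $\psi_1 < \psi_2 < \pi - \vf_+$. Let $A = -d\, e_1$ with $d \cos \psi_2 > 1$. The body
\[
\{ 1 \leq |x| \leq 2d, \ \ \angle(x,-e_1) \leq \psi_2 \}
\]
is strictly star-shaped about $A$. Rounding its edges slightly gives a hypersurface $W_1$ inside the cone $\angle(x,-e_1) < \pi - \vf_+$. It contains a front cap on $|x|=1$ and a back cap on $|x| = 2d$, both given by $\angle(x,-e_1) \leq \psi_1$.

Apply Lemma \ref{lem:lens} about $A$. Let $\Theta$ send each direction with $\vf \leq \vf_+$ to the point of the front cap at angle $\Phi_1(\vf)$, and send the directions with $\vf \geq \pi - \vf_0$ onto the back cap. The first family of rays continues straight to $B$, which gives (L1) with $U_1 = -I$. The second family emerges as if it came from $B$, with polar angles filling $[\pi - \psi_1, \pi]$. Rays that leave $B$ with $\vf \leq \vf_+$ miss $W_1$.

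\bigskip

\emph{Second lens.} Let $D = Le_1$ and $D' = -Le_1$ with $L$ large. Take the set of points seen from both $D$ and $D'$ within an angle $3\pi/10$ of the segment $DD'$, and remove the open balls of radius $L/2$ about $D$ and $D'$. Since $\cos(3\pi/10) > 1/2$, this body is strictly star-shaped about $B$. Rounding its edges gives a hypersurface $W_2$, which is seen from $D$ and $D'$ within an angle $\pi/3$. It contains spherical caps of half-angle $\pi/4$ centered at $D$ and at $D'$.

Apply Lemma \ref{lem:lens} about $B$, with the ball of radius $r_0$ containing $W_1$, and let $m_0$ be the product of the two media. The ranges $[0,\vf_+]$ and $[\pi-\psi_1,\pi]$ are disjoint, so $\Theta$ can be prescribed on each of them. Reversing the rays of the second family, we can thus arrange that
\begin{itemize}
\item the ray leaving $B$ with polar angle $\vf \leq \vf_+$ reaches $D$ with polar angle $\Xi(\vf)$;
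\item the ray leaving $D'$ with polar angle $\alpha \leq \pi/4$ reaches $A$ with polar angle $\Upsilon(\alpha)$.
\end{itemize}
Here $\Xi : [0,\vf_+] \to [0,\pi/4]$ and the bijection $\Upsilon : [0,\pi/4] \to [0,\vf_0]$ are any smooth maps with positive derivative that are linear near $0$. We choose them so that
\begin{equation}\label{eq:choice}
\Upsilon(\vartheta) > \Phi_2(\vf_+), \qquad \Upsilon \circ \Xi = \Phi_2 \ \mbox{ on } [\vf_-,\vf_+].
\end{equation}
In particular $\Xi < \vartheta$. In both families the traveltime is constant and the azimuth is preserved up to sign.

The medium $m_0$ is non-trapping. Indeed, (\ref{eq:virial}) with $O=A$ shows that every ray leaves the ball $|x| \leq r_0$. Outside that ball, (\ref{eq:virial}) with $O=B$ shows that it does not return and goes to infinity.

\bigskip

\emph{Prism.} Call a ray \emph{injected} if it leaves $D'$ with polar angle at most $\pi/4$. It passes through $A$ and $B$, and then heads for $D$ with polar angle at most
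\[
\alpha_0 = \Xi(\Phi_1(\vf_0)) < \Xi(\vf_-).
\]
Put $w = (D-x)/|D-x|$ and $\mu(x) = \beta(|D-x|)\, \chi(w)\, w_2$. Here $\beta \geq 0$ is a nonzero bump in $(L/8,L/4)$. The cutoff $\chi$ equals $1$ near the polar angles $[0,\alpha_0]$ and is supported in $[0,\Xi(\vf_-))$. Let $m_1 = m_0 + \eps \mu$. For small $\eps>0$, (\ref{eq:virial}) shows that $m_1$ is still non-trapping. The rays from $B$ to $D$ with $\vf_- \leq \vf \leq \vf_+$ are unaffected.

On an injected ray, the angular momentum $(x-D) \wedge \dot x$ has derivative $\frac{\eps}{2} (x-D) \wedge \nabla \mu = \frac{\eps}{2} \beta\, w \wedge e_2$ in the prism. On exit it equals $\frac{\eps}{2} (\int \beta)\, w \wedge e_2 + O(\eps^2)$, which is nonzero for all injected rays if $\eps$ is small. Fix such an $\eps$. Then:
\begin{quote}
(P) \ An injected ray crosses $W_2$ and the prism, and then follows a half-line that passes the plane $x_1 = L$ off the axis. It never meets $D$ or $D'$ again.
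\end{quote}

\subsection{The return guide}

Let $\Gamma$ be a smooth embedded curve from $D$ to $D'$ that begins and ends with a segment of the axis, traversed in the direction $e_1$. Except at its ends, let it avoid the closed double cone of points seen from both $D$ and $D'$ within an angle $\pi/3$. Write $\Gamma_0$ for the open arc between the two segments. After a small perturbation of $\Gamma_0$ we may assume:
\begin{quote}
(G) \ A ray of $m_1$ that is tangent to $\Gamma_0$ does not pass through $D$ or $D'$, and is not tangent to $\overline{\Gamma_0}$ a second time.
\end{quote}

To see this, note that the bundle of directions has dimension $2n-1$. The directions whose ray meets $D$ or $D'$ form the smooth image of an $n$-dimensional manifold. Their codimension is $n-1 \geq 2$, while the tangents of $\Gamma_0$ depend on one parameter. The pairs of directions tangent to a common ray form the smooth image of a $2n$-dimensional manifold. Their codimension is $2n-2 \geq 4$, while pairs of tangents depend on two parameters.

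Positions and tangents near one or two distinct points of $\Gamma_0$ can be varied freely by compactly supported perturbations. By Sard's theorem, on any compact set of points or of distinct pairs, both incidences are therefore absent for an open dense set of curves. Baire's theorem, in the space of smooth curves with the given end segments, removes them on all of $\Gamma_0$. A ray cannot be tangent twice at the same point, since it would be periodic or would reverse itself. A ray tangent at an endpoint of $\Gamma_0$ runs along the axis and meets $D$ or $D'$. This proves (G).

\bigskip

Now let $\delta > 0$ be small. Place a copy of the collimator, shrunk by the factor $\delta$, just beyond $D$ with its focus at $D$. Place its mirror image just before $D'$. Along $\Gamma$, use arclength $\ell$ and normal coordinates $y \in \reals^{n-1}$ in a parallel frame of the normal bundle. The Euclidean metric is then $(1 - \kappa(\ell) \cdot y)^2 d\ell^2 + dy^2$, where the curvature $\kappa$ vanishes on the end segments. In the tube $|y| < 4\delta$ about $\Gamma_0$ put
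\[
m = 1 + \zeta(|y|/\delta) \left[ (1 - \kappa \cdot y)^{-2} - 1 \right].
\]
Call the resulting medium $m_\delta$. Its gradient is bounded uniformly in $\delta$, except in the two collimators.

For $|y| \leq 3\delta$ we have $m = |\nabla \ell|^2$, so the curves $y = \mbox{const}$ are rays with a common traveltime. A ray through $D$ with polar angle at most $\vartheta$ is therefore collimated, guided along $\Gamma$, and focused on $D'$ with the same polar angle. Its azimuth changes by a fixed orthogonal map. Together with (\ref{eq:choice}), this gives (L2).

\subsection{Absence of trapped rays}

It remains to show that $m_\delta$ is non-trapping for small $\delta$. Suppose that it is trapping along a sequence $\delta \to 0$. Taking limit sets, each of these media has a ray that stays in a fixed ball for all positive and negative times.

The acceleration (\ref{eq:ray}) of these rays is uniformly bounded outside the collimators. Each passage through a collimator lasts $O(\delta)$ and turns the ray by less than $\pi/8$. Two passages are separated by a time bounded below, since the medium is otherwise constant near $D$ and $D'$. A subsequence therefore converges locally uniformly to a bounded path $x(t)$, $t \in \reals$, with $|\dot x|^2 = m_1$ and the following properties.
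\begin{itemize}
\item It is $C^1$, except at discrete visits to $D$ and $D'$, where it turns by at most $\pi/8$.
\item It is a ray of $m_1$ away from $\overline{\Gamma_0} \cup \{D,D'\}$.
\end{itemize}

Let $\mathcal{T}$ be the closed set of times at which $x(t) \in \overline{\Gamma_0}$ and near which the path is not a ray of $m_1$. A $C^1$ path that solves (\ref{eq:ray}) on both sides of a time solves it across that time. So $\mathcal{T}$ has no isolated points, and the path is tangent to $\Gamma$ at every time in $\mathcal{T}$.

\bigskip

Suppose first that $\mathcal{T}$ is not empty. Having no isolated points, it contains a time at which the path is on $\Gamma_0$. Reversing time if needed, the path moves along $\Gamma$ toward $D'$ at that time. No interval of $\reals \setminus \mathcal{T}$ can begin while the path is on $\Gamma_0$: by (G), the path would follow the tangent ray forever and would be unbounded. The path thus runs along $\Gamma_0$ to its end, and continues straight to $D'$. It leaves $D'$ with polar angle at most $\pi/8$, along an injected ray. By (P), this ray does not meet $D$ or $D'$ again and is not tangent to $\Gamma$ at an endpoint of $\Gamma_0$. By (G), it is not tangent to $\Gamma_0$, since it passes through $D'$. So the path follows it to infinity, a contradiction.

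\bigskip

Suppose now that $\mathcal{T}$ is empty. The path is then a ray of $m_1$ broken only at $D$ and $D'$. Since $m_1$ is non-trapping, there are infinitely many visits in both time directions. A ray from $D$ can reach $D$ or $D'$ only if it starts within $\pi/3$ of $-e_1$. At a visit to $D$, this applies to the outgoing ray and to the reversed incoming ray, so the path turns by at least $\pi/3$. The same holds at $D'$. This contradiction completes the proof of Proposition \ref{prop:medium}. \qed

\section{Theory}\label{sec:theory}

\subsection{Microlocal structure of $F$}

In a non-trapping medium, every ray through $X$ crosses $\Sigma$ transversally and exactly once in each direction. The following facts are then known \cite{Rakesh, tenKroode, Stolk}. They do not use traveltime injectivity. The last one is the clean composition theorem \cite[Section 25.2]{Hormander} on a piece where $\pi_Y$ is an embedding.

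\begin{lemma}\label{lem:fio}
Away from direct events, $\pi_X$ is a submersion and $\pi_Y$ is an immersion. On distributions supported in $K$, and modulo a smoothing operator, $QF$ is a finite sum of Fourier integral operators of order $(n-1)/4$ associated with embedded pieces of the immersed canonical relation $(\pi_Y,\pi_X)$. Its symbol is nonzero at each event $z$ such that $Q$ is elliptic at $\pi_Y(z)$.

Let $F_0$ be such an operator, microsupported in a small conic neighborhood of one event. Then $\| F_0 v\|_{H^{\sigma'}}^2 = \langle P_0 v, v \rangle$, where $P_0$ is pseudodifferential of order $2\sigma$. Its principal symbol at $(x,\xi)$ is the integral of the squared modulus of the symbol of $F_0$ over $\pi_X^{-1}(x,\xi)$, against a positive density.
\end{lemma}

In particular $QF : H^\sigma_K \to H^{\sigma'}$ is bounded.

\subsection{Invertibility in two dimensions}

Two normal-incidence events lie over each covector $(x,\xi)$. We say that $(x,\xi)$ is \emph{recorded at normal incidence} if $Q$ is elliptic at the data covector of at least one of them. Such a data covector never comes from a direct event, because a ray cannot be its own reverse. So there are mutes that record every covector over $K$ in this sense.

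\begin{theorem}\label{thm:2d}
Let $n=2$, let $m$ be non-trapping, and let $Q$ be a mute. Let $M$ be a classical pseudodifferential operator of order $0$ with compactly supported kernel, elliptic at each covector over $K$ that is not recorded at normal incidence. Then for every $\sigma \in \reals$ there is $C$ such that
\[
\| v \|_{H^\sigma} \leq C \left( \| QFv \|_{H^{\sigma-1/2}} + \| Mv \|_{H^\sigma} + \| v \|_{H^{\sigma-1}} \right), \qquad v \in H^\sigma_K.
\]
If every covector over $K$ is recorded at normal incidence, then (\ref{eq:E}) holds.
\end{theorem}

We first spell out what this means for preconditioning. The operator $I-M$ acts as an illumination mask. When $M=0$, the theorem with $\sigma = 1/2$ and Rellich's lemma show that the nullspace of $H$ is finite-dimensional. On its orthogonal complement in $H^{1/2}_K$,
\[
c\, \langle (1-\Delta)^{1/2} v, v \rangle \leq \langle Hv,v \rangle \leq C\, \langle (1-\Delta)^{1/2} v, v \rangle .
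\]
The Galerkin matrices of these two forms are thus spectrally equivalent on any subspace of this complement, with constants independent of the subspace.

\begin{proof}[Proof of Theorem \ref{thm:2d}]
A compact non-trapping surface with strictly convex boundary carries a smooth function that is strictly convex along every geodesic \cite{BGL}; see also \cite[Section 2]{PSUZ}. Let $\rho$ be such a function on $(\overline X, m\,dx^2)$.

If the estimate fails, there are $v_j \in H^\sigma_K$ of norm one for which all three terms on the right tend to zero. Then $v_j \rightharpoonup 0$. A subsequence has a microlocal defect measure \cite{Gerard}. This is a nonzero positive measure $\nu$ on the unit covectors over $K$ such that $\langle P v_j, v_j \rangle \to \int p \, d\nu$ for each classical $P$ of order $2\sigma$ with principal symbol $p$. Since $Mv_j \to 0$, every covector in the support of $\nu$ is recorded at normal incidence.

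\bigskip

Choose $(x_0,\xi_0)$ in this support with $\rho(x_0)$ maximal. Let $z_0$ be a normal-incidence event over it with $Q$ elliptic at $\pi_Y(z_0)$. Its two rays coincide with one ray $\gamma$, parametrized by traveltime from the source, and $x_0 = \gamma(t/2)$. Any other event with the same data covector takes place at a point
\[
x = \gamma(t_1) = \gamma(t_2), \qquad t_1 + t_2 = t, \quad t_1 \neq t_2.
\]
Strict convexity of $\rho \circ \gamma$ gives $\rho(x) > \rho(x_0)$.

Since $\pi_Y$ is an immersion, only finitely many such events $z_1,\ldots,z_k$ lie over $K$. Let $Q_0$ be of order $0$, elliptic at $\pi_Y(z_0)$, with small microsupport. Modulo a smoothing operator, $Q_0QF = F_0 + \cdots + F_k$, with $F_i$ microsupported near $z_i$. For $i \geq 1$, the symbol given by Lemma \ref{lem:fio} is supported where $\rho > \rho(x_0)$, so $F_i v_j \to 0$ in $H^{\sigma'}$. Hence $F_0 v_j \to 0$ as well, and the symbol $p_0 \geq 0$ attached to $F_0$ obeys $\int p_0\, d\nu = 0$. But $p_0(x_0,\xi_0) > 0$, a contradiction.
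\end{proof}

The dimension was used only to produce $\rho$.

\subsection{Failure of invertibility in three and more dimensions}

\begin{theorem}\label{thm:3d}
Let $n \geq 3$ and $\sigma \in \reals$. There are a non-trapping medium and two points $A,B$ with the following property. Let $K \subset X$ be any compact set with $A$ and $B$ in its interior, and let $Q$ be any mute. Then there are a constant $C$ and, for all large $N$, real functions $v_N \in C_c^\infty(K)$ with
\[
\| v_N \|_{H^\sigma} = 1, \qquad \| v_N \|_{H^{\sigma-1}} \leq \frac1N, \qquad \| QF v_N \|_{H^{\sigma'}} \leq \frac{C}{N}.
\]
In particular (\ref{eq:E}) fails.
\end{theorem}

Take $\sigma = (n-1)/2$. Then $Hv_N \to 0$ in the dual of $H^\sigma_K$. If $P$ is any bounded operator from that dual to $H^\sigma$, pseudodifferential or not, then $PHv_N \to 0$ while $v_N \rightharpoonup 0$ has norm one. So $PH$ is not bounded below on any closed subspace of finite codimension.

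\bigskip

The proof rests on two lemmas. The first selects the maps $\Phi_1,\Phi_2$. It is stated in the coordinate
\begin{equation}\label{eq:u}
u(\vf) = c_0 \int_{\pi/2}^{\vf} (\sin \alpha)^{\,n-4-2\sigma} \, d\alpha ,
\end{equation}
where $c_0$ is so large that the range of $u$ contains $[-20,20]$. Reversing a direction changes $u$ into $-u$. Fix a smooth nonincreasing function $\eta$, positive on $(-\infty,1)$ and zero on $[1,\infty)$, with
\[
\eta(u) + \eta(-u) = 1 .
\]

\begin{lemma}\label{lem:weights}
There are smooth maps $\Psi_1 : \reals \to \reals$ and $\Psi_2 : [-5,5/4] \to [-19,-4]$ with positive derivatives, and smooth functions $g_1, g_2, \tilde g_1, \tilde g_2 \geq 0$, such that
\begin{equation}\label{eq:weights}
g_1 + \tilde g_2 = \eta = \tilde g_1 + g_2, \qquad (\tilde g_i \circ \Psi_i) \sqrt{\Psi_i'} = g_i .
\end{equation}
Moreover $\Psi_1(u) = u$ for $u \leq -19$ and $\Psi_1(u) = u-3$ for $u \geq -4$. The supports of $g_1$ and $g_2$ lie in $(-\infty,1]$ and $[-4,1]$, and the support of $\tilde g_i$ is the image of that of $g_i$.
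\end{lemma}

\begin{proof}
Put $\tilde g_1(u) = \eta(u+3)$ and $g_2 = \eta - \tilde g_1$. Then $0 \leq g_2 \leq 1$, $\int g_2 = 3$ and $\int g_2^2 < 3$. Let $\eps = (3 - \int g_2^2)/6 \in (0,1/2)$. Define
\[
\Psi_2' = (g_2 + \eps)^2, \qquad \Psi_2(5/4) = -4, \qquad \tilde g_2 \circ \Psi_2 = \frac{g_2}{g_2 + \eps},
\]
and extend $\tilde g_2$ by zero. The image of $\Psi_2$ has length less than $15$. Since $\tilde g_2 < 1$, and $\eta = 1$ on its support, the function $g_1 = \eta - \tilde g_2$ is positive on $(-\infty,1)$. Changing variables gives $\int \tilde g_2^2 = \int g_2^2$ and $\int \tilde g_2 = \int g_2^2 + 3\eps$. Hence
\begin{equation}\label{eq:mass}
\int (g_1^2 - \tilde g_1^2) = 3 - 2 \int \tilde g_2 + \int \tilde g_2^2 = 0 .
\end{equation}
For $u<1$ define $\Psi_1(u) < -2$ by $\int_{\Psi_1(u)}^\infty \tilde g_1^2 = \int_u^\infty g_1^2$. This map is smooth with positive derivative. It equals $u-3$ on $[-4,1)$, and we extend it by that formula. By (\ref{eq:mass}) it is the identity for $u \leq -19$. Differentiating its definition gives (\ref{eq:weights}).
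\end{proof}

The second lemma compares point scatterers at the two ends of a link. Away from direct events, $F\delta_P$ is a Lagrangian distribution on the immersed Lagrangian $(a,b,\omega) \mapsto \pi_Y(P,a,b,\omega)$. Denote its principal symbol, a half-density, by $S_P$. Each Green's function has amplitude of order $|\omega|^{(n-3)/2}$, so
\begin{equation}\label{eq:size}
|S_P|^2 \leq C\, |\omega|^{2n-2} \, da\, db\, d\omega .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $m$ be non-trapping and constant near $P$ and near $P'$, and put $c_P = m(P)^{(n-2)/2}$. Let $\Omega \subset S^{n-1}$ be open and connected. Suppose that the ray leaving $P$ with direction $a \in \Omega$ is at $P'$ after a fixed time $T$ with direction $\Phi a$, where $\Phi$ is a diffeomorphism onto its image with absolute Jacobian $J$. Then for $a,b \in \Omega$ the events $(P,a,b,\omega)$ and $(P',\Phi a,\Phi b,\omega)$ have the same data covector, and at these events
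\[
\frac{S_{P'}}{c_{P'}} = \sqrt{J(a)J(b)}\; \frac{S_P}{c_P}.
\]
The same holds for the events $(P,-a,-b,\omega)$ and $(P',-\Phi a,-\Phi b,\omega)$.
\end{lemma}

\begin{proof}
The two events use the same source ray and the same receiver ray. Passing from $P$ to $P'$ lengthens the first by $T$ and shortens the second by $T$. So the data covectors agree.

By reciprocity, $F\delta_P$ is $-\pd_t^2$ applied to the time convolution of $G(r,P,\cdot)$ and $G(s,P,\cdot)$. In oscillatory integral representations, this convolution adds the traveltime phases and multiplies the amplitudes. It is thus enough to compare the waves radiated from $P$ and $P'$ along each leg.

\bigskip

A point source at $P$ radiates an energy flux per unit solid angle equal to $c_P$, up to a factor that depends only on $n$ and $\omega$. Its initial phase does not depend on $P$. Consider the receiver leg just beyond $P'$. Both waves are there outgoing spherical waves centered at $P'$, with a delay $T$ between them. By conservation of flux in ray tubes, their leading amplitudes have the ratio
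\[
\frac{\mbox{wave from } P}{\mbox{wave from } P'} = \left( \frac{c_P}{c_{P'} J(b)} \right)^{1/2} \iota^{\,k(b)} .
\]
Here $\iota = \pm i$ depends only on the sign of $\omega$. The integer $k(b)$ counts, with multiplicity, the points conjugate to $P$ on the ray up to and including $P'$. Both symbols then obey the same transport equation, so the ratio persists up to $\Sigma$. In the same way, on the source leg,
\[
\frac{\mbox{wave from } P'}{\mbox{wave from } P} = \left( \frac{c_{P'} J(a)}{c_{P}} \right)^{1/2} \iota^{\,k'(a)} ,
\]
where $k'(a)$ is the count for the reversed ray from $P'$ to $P$.

By the Morse index theorem, $k(a)$ and $k'(a)$ both equal the index plus the nullity of the same geodesic segment. Also $k(a)$ is the index of a slightly longer segment, whose endpoints are not conjugate. It is therefore locally constant, hence constant on $\Omega$. The phase factors cancel, and the formula follows. For the reversed events, exchange the roles of the two legs.
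\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3d}]
Let $\vf_-$, $\vf_0$, $\vf_+$ be the angles at which $u = -5$, $-3$, $5/4$, and let $\Phi_i = u^{-1} \circ \Psi_i \circ u$. The hypotheses of Proposition \ref{prop:medium} hold, since
\[
\Psi_1(5/4) = -7/4 < -5/4, \qquad \Psi_2 \leq -4 < -3 < -5/4, \qquad \Psi_1(-3) = -6 < -5,
\]
and $\Phi_1$ is the identity near $0$. Take the resulting medium. Below, constants may depend on $Q$ but not on $N$ or $h$.

\bigskip

\emph{The models.} Write $\xi = (\xi_1,\xi')$, fix a real nonzero $\chi \in C_c^\infty(-1,1)$, and put
\[
f(\xi) = |\xi_1|^{-1/2}\, |\xi'|^{-\sigma - (n-1)/2}, \qquad
\chi_N(\xi) = \chi\Big( \frac{\log |\xi'|}{N} \Big)\, \chi\Big( \frac{\log (|\xi_1|/|\xi'|)}{N} + 2 \Big).
\]
The function $f_N = f \chi_N$ is smooth, even, and compactly supported away from the origin. On its support $|\xi_1| \leq e^{-N} |\xi'|$. There the measure $|\xi|^{2\sigma} f^2 \, d\xi$, integrated over azimuths, is comparable to $d\log|\xi_1| \; d\log|\xi'|$. So
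\begin{equation}\label{eq:N2}
\int |\xi|^{2\sigma} f_N^2 \, d\xi \asymp N^2 .
\end{equation}
Define a real function $v$ by
\[
\hat v(\xi) = h^{\sigma + n/2} \left[ \frac{e^{-iA\cdot\xi}}{c_A}\, f_N\Big( \frac{h\xi}{\sqrt{m(A)}} \Big) - \frac{e^{-iB\cdot\xi}}{c_B}\, f_N\Big( \frac{h\xi}{\sqrt{m(B)}} \Big) \right].
\]
Multiply it by a cutoff supported in $K$ and equal to $1$ near $A$ and $B$. For fixed $N$ this changes $v$ by $O(h^\infty)$. By (\ref{eq:N2}),
\begin{equation}\label{eq:normv}
\lim_{h \to 0} \| v \|_{H^\sigma} \asymp N, \qquad \lim_{h \to 0} \| v \|_{H^{\sigma-1}} = 0 .
\end{equation}
It is enough to prove that
\begin{equation}\label{eq:goal}
\limsup_{h \to 0} \| QFv \|_{H^{\sigma'}} \leq C .
\end{equation}

\bigskip

\emph{The symbol of the data.} Since $\pi_X$ is a submersion, $QFv$ is a sum of Lagrangian distributions parametrized by the events at $A$ and $B$. If $q$ is the principal symbol of $Q$, their principal symbols are
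\begin{equation}\label{eq:symbol}
\pm\, h^{\sigma+n/2}\; q \; f_N\big( h\omega (b-a) \big)\, \frac{S_P}{c_P},
\end{equation}
with the sign $+$ for $P=A$ and $-$ for $P=B$.

We use two standard facts \cite[Section 25.1]{Hormander}. First, for fixed $N$ the functions $h^{\sigma+n/2} f_N(h\,\cdot)$ tend to zero in the symbol class $S^{-\sigma-n/2+1/2}_{1,0}$. Hence all terms one order below the principal one tend to zero in $H^{\sigma'}$ as $h \to 0$. Second, the squared $H^{\sigma'}$ norm of a principal term is at most $C \int |\omega|^{2\sigma'} |\mbox{symbol}|^2 + o(1)$. This is Plancherel's identity on each of finitely many pieces of the Lagrangian, which can be chosen independently of $N$.

\bigskip

\emph{Pairing.} Let $u$ be the coordinate (\ref{eq:u}) of the incident direction $a$. By (\ref{eq:weights}), we can split (\ref{eq:symbol}) with the smooth partitions of unity
\begin{align*}
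1 &= g_1(u) + \tilde g_2(u) + g_1(-u) + \tilde g_2(-u) \qquad \mbox{at } A, \\
1 &= \tilde g_1(u) + g_2(u) + \tilde g_1(-u) + g_2(-u) \qquad \mbox{at } B.
\end{align*}
Pair each term $g_i(\pm u)$ with the term $\tilde g_i(\pm u)$ at the other point. The two members of a pair have opposite signs. We treat a pair with $+u$. The other pairs are identical by the last assertion of Lemma \ref{lem:transfer}.

Let $\Phi$ be the map of directions in link $i$, and let $\Omega$ be the interior of its domain. This set is connected because $n \geq 3$. The mute avoids direct events, so $|b-a| \geq c > 0$ on the support of $q$, at both $A$ and $B$. On the support of (\ref{eq:symbol}) we also have $|b_1 - a_1| \leq 2e^{-N}$. For large $N$ it follows that the polar angles of $a$ and $b$ stay away from $0$ and $\pi$ and differ by $O(e^{-N})$, while their azimuths stay apart.

The support of $g_i$ is compact in $\Omega$, and that of $\tilde g_i$ is compact in $\Phi(\Omega)$. So for large $N$ both directions lie in $\Omega$ for the first member of the pair, and in $\Phi(\Omega)$ for the second. By Lemma \ref{lem:transfer} the two members live on the same Lagrangian. If $P$ is the starting point of the link, the symbol of their sum is $\pm h^{\sigma+n/2}\, q\, R\, S_P/c_P$, where
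\[
R = g_i(u)\, f_N(\xi) - \tilde g_i(\Psi_i(u)) \sqrt{J(a)J(b)}\; f_N(\tilde\xi),
\]
with $\xi = h\omega(b-a)$ and $\tilde \xi = h\omega(\Phi b - \Phi a)$.

\bigskip

\emph{Cancellation.} Let $\vf$ be the polar angle of $a$, and let $\lambda = \sin\Phi_i(\vf)/\sin\vf$. The link acts isometrically on azimuths. Hence on the support of either member, up to factors $1 + O(e^{-N})$,
\[
\frac{|\tilde\xi'|}{|\xi'|} \simeq \lambda, \qquad \frac{|\tilde\xi_1|}{|\xi_1|} \simeq \lambda\, \Phi_i'(\vf), \qquad \sqrt{J(a)J(b)} \simeq \lambda^{n-2}\, \Phi_i'(\vf).
\]
By the definitions of $f$ and $u$,
\[
\sqrt{J(a)J(b)}\; \frac{f(\tilde\xi)}{f(\xi)} \simeq \lambda^{n/2 - 2 - \sigma} \sqrt{\Phi_i'(\vf)} = \sqrt{\Psi_i'(u)} .
\]
Now (\ref{eq:weights}) gives
\[
R = g_i(u)\, f(\xi) \left[ \chi_N(\xi) - \big(1 + O(e^{-N})\big)\, \chi_N(\tilde\xi) \right].
\]
The logarithms of $|\xi_1|$ and $|\xi'|$ differ from those of $|\tilde\xi_1|$ and $|\tilde\xi'|$ by $O(1)$. So the bracket is $O(1/N)$, and it vanishes unless $\xi$ lies in
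\[
E_N = \left\{ \big| \log|\xi'| \big| \leq N + C, \quad \big| \log (|\xi_1|/|\xi'|) + 2N \big| \leq N + C \right\}.
\]

By (\ref{eq:size}), after rescaling $\omega$ by $h$, the upper limit of the squared $H^{\sigma'}$ norm of the pair is at most
\[
\frac{C}{N^2} \int_{|b-a| \geq c} |\omega|^{2\sigma + n - 1} \, (f^2\, 1_{E_N})\big(\omega(b-a)\big) \, da\, db\, d\omega .
\]
On the domain of integration $|\omega| \asymp |\omega(b-a)|$. The image of $|\omega|^{n-1} da\,db\,d\omega$ under $\xi = \omega(b-a)$ is locally finite, rotation invariant and homogeneous of degree $n$. It is therefore a multiple of Lebesgue measure. The last display is thus bounded by
\[
\frac{C}{N^2} \int_{E_N} |\xi|^{2\sigma} f(\xi)^2 \, d\xi \leq C,
\]
by the computation that gave (\ref{eq:N2}). Summing over the four pairs proves (\ref{eq:goal}). In view of (\ref{eq:normv}), it remains to take $h$ small for each $N$ and to normalize $v$.
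\end{proof}

Apart from the negligible effect of the cutoff, the wave numbers of $v_N$ lie in a range whose endpoints have ratio $O(e^{2N})$. The degeneration proved here is in this sense logarithmic in the bandwidth.

\subsection{Transmitted rays}

The same construction applies to linearized traveltime tomography, where the cancellation is exact. For a compactly supported measure $\mu$ on $X$, let $I\mu$ be the image of $\mu \otimes da$ under the map that sends a point and a direction to the oriented ray through them. By Santal\'o's formula this extends the geodesic X-ray transform. If $\mu$ has density $v$ with respect to Riemannian volume, then $I\mu$ has density $\gamma \mapsto \int_\gamma v$ with respect to the Liouville measure on rays.

\begin{theorem}\label{thm:xray}
For each $n \geq 3$ there are a non-trapping medium and points $A \neq B$ such that $I(\delta_A - \delta_B) = 0$.
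\end{theorem}

\begin{proof}
Replace the exponent in (\ref{eq:u}) by $n-2$, so that $da$ is a multiple of $du\,d\theta$. Keep $\tilde g_1$ and $g_2$ as in Lemma \ref{lem:weights}. Now take $\Psi_2' = 2$, $\Psi_2(5/4) = -4$, $\tilde g_2 \circ \Psi_2 = g_2/2$ and $g_1 = \eta - \tilde g_2$. Then $\int (g_1 - \tilde g_1) = 3 - 3 = 0$. Define $\Psi_1$ for $u<1$ by $\int_{\Psi_1(u)}^\infty \tilde g_1 = \int_u^\infty g_1$. As before it equals $u$ for $u \leq -19$, equals $u-3$ on $[-4,1)$, and is extended by that formula. So Proposition \ref{prop:medium} applies.

Link $i$ carries the measure $g_i\,da$ at its starting point to $\tilde g_i\, da$ at its endpoint, and does not change the ray. Hence $\eta\, da$ at $A$ and $\eta\,da$ at $B$ have the same image in the space of rays. Adding the reversed rays and using $\eta(u) + \eta(-u) = 1$ gives $I\delta_A = I\delta_B$.
\end{proof}

\section{Conclusion}

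For smooth non-trapping media in the plane, illumination at normal incidence is enough to justify preconditioning the muted Hessian by an operator of order $-1$, up to finitely many directions. In three and more dimensions the analogous statement is false, even with complete aperture. Some further hypothesis, such as traveltime injectivity or a strictly convex function, is needed. Since the proof of Theorem \ref{thm:2d} works whenever such a function exists, the media of Theorem \ref{thm:3d} are non-trapping yet carry none.

The examples rely on exact focusing, and they say nothing against probing in generic media. The medium also depends on the Sobolev index. We do not know whether (\ref{eq:E}) can fail by a positive number of derivatives. Likewise, Theorem \ref{thm:xray} concerns measures, and does not decide whether the X-ray transform of a non-trapping medium is injective on smooth functions.

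\begin{thebibliography}{99}

\bibitem{BGL} S. Betel\'u, R. Gulliver and W. Littman, Boundary control of PDEs via curvature flows: the view from the boundary, II, \emph{Appl. Math. Optim.} 46 (2002), 167--178.

\bibitem{Beylkin} G. Beylkin, Imaging of discontinuities in the inverse scattering problem by inversion of a causal generalized Radon transform, \emph{J. Math. Phys.} 26 (1985), 99--108.

\bibitem{ChiuDemanet} J. Chiu and L. Demanet, Matrix probing and its conditioning, \emph{SIAM J. Numer. Anal.} 50 (2012), 171--193.

\bibitem{probing} L. Demanet, P.-D. L\'etourneau, N. Boumal, H. Calandra, J. Chiu and S. Snelson, Matrix probing: a randomized preconditioner for the wave-equation Hessian, \emph{Appl. Comput. Harmon. Anal.} 32 (2012), 155--168; arXiv:1101.3615.

\bibitem{Gerard} P. G\'erard, Microlocal defect measures, \emph{Comm. Partial Differential Equations} 16 (1991), 1761--1794.

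\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators IV}, Springer, 1985.

\bibitem{Hu}\bibitem{Hu} M. Hu, N. Alger, R. Nammour and O. Ghattas, Accelerating seismic inversion and uncertainty quantification with efficient high-rank Hessian approximations, arXiv:2507.10804.

\bibitem{tenKroode} A. P. E. ten Kroode, D.-J. Smit and A. R. Verdel, A microlocal analysis of migration, \emph{Wave Motion} 28 (1998), 149--172.

\bibitem{Luneburg} R. K. Luneburg, \emph{Mathematical Theory of Optics}, University of California Press, 1964.

\bibitem{MSU} F. Monard, P. Stefanov and G. Uhlmann, The geodesic ray transform on Riemannian surfaces with conjugate points, \emph{Comm. Math. Phys.} 337 (2015), 1491--1513.

\bibitem{NolanSymes} C. J. Nolan and W. W. Symes, Global solution of a linearized inverse problem for the wave equation, \emph{Comm. Partial Differential Equations} 22 (1997), 919--952.

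\bibitem{PSUZ} G. P. Paternain, M. Salo, G. Uhlmann and H. Zhou, The geodesic X-ray transform with matrix weights, \emph{Amer. J. Math.} 141 (2019), 1707--1750.

\bibitem{Rakesh} Rakesh, A linearised inverse problem for the wave equation, \emph{Comm. Partial Differential Equations} 13 (1988), 573--601.

\bibitem{Stolk} C. C. Stolk, Microlocal analysis of a seismic linearized inverse problem, \emph{Wave Motion} 32 (2000), 267--290.

\bibitem{UV} G. Uhlmann and A. Vasy, The inverse problem for the local geodesic ray transform, \emph{Invent. Math.} 205 (2016), 83--120.

\bibitem{farfield} \emph{Stability estimates for inverse acoustic scattering problems from multifrequency far-field data in three dimensions}, preprint, arXiv:2612.47961.

\end{thebibliography}

\end{document}
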